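\documentclass[english,9pt,technote]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\dmin}{\underline{d}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{Minimum-Thrust Station Keeping in a Constant Current: An Exact Solution for Uncoupled Symmetric Hulls with Linear Drag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How little thrust does a fully actuated six degrees-of-freedom marine craft need to stay near a station in a constant current? The question is studied for a neutrally buoyant craft whose inertia and damping have no translation-rotation blocks, with all Coriolis and added mass nonlinearities retained. For linear drag, a hull with a plane of symmetry, and no charge on the control moment, it is answered exactly over all bounded motions. In a current of speed $U$, the least root-mean-square thrust is $U\min_{n\perp Mv}|n\times Dv|/|n\times v|$, where $M$ and $D$ are the translational mass and drag matrices. A semidefinite program in three variables computes this value, and steady screw motions attain or approach it. In the same setting, but without symmetry, a necessary and sufficient condition is found for holding still to be optimal. Holding still is suboptimal for generic $M$ and $D$, although it is always optimal in the diagonal three degrees-of-freedom model. Two further results allow quadratic drag and a charge on the moment. Pointing into the current is globally optimal for a class of trimmed slender hulls. With diagonal quadratic drag, distinct principal masses, and a positive moment weight below an explicit bound, spinning on the station is cheaper than every equilibrium in sufficiently strong currents.
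\end{abstract}

\section{Introduction}

A marine craft that keeps station in a persistent current pushes against the water for the whole mission. On a long mission, this sustained effort outweighs the effort spent reaching the station. The basic quantity in station keeping is therefore the least long-run effort with which a craft can remain near a point.

Station keeping controllers are usually designed around an equilibrium \cite{Sorensen}. Weathervaning and weather optimal positioning \cite{Pinkster,FossenStrand} lower the effort by choosing the equilibrium heading. Walters, Kamalapurkar, Voight, Schwartz, and Dixon \cite{Walters} seek to balance accuracy against energy for a six degrees-of-freedom (DOF) craft by approximating the solution of a Hamilton-Jacobi-Bellman (HJB) equation online. Their design compensates for the current with a feedforward term that is left out of the cost, as does their extension to a constant current. These works do not determine the least total effort, or whether an equilibrium achieves it.

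There is reason for doubt. Periodic operation can improve on steady cruise \cite{Gilbert,Speyer}, and multicopters have spinning hover solutions \cite{Mueller}. The frequency domain test of \cite{Bittanti} detects small periodic improvements, but it is local. Storage functions certify global optimality \cite{Willems,Angeli}, and auxiliary functions give sharp bounds on time averages \cite{Tobasco}, but in general no fixed finite family of such functions is exact. Exact results for related vehicle problems concern other questions: singular extremals of time-optimal underwater motion \cite{Chyba}, the cheapest attitude of a multirotor that must supply a prescribed force \cite{Franchi}, and the accuracy and work of a point swimmer in a flow \cite{Welker}. The difficulty for a marine craft is that its attitude changes both its drag and its apparent mass, which makes the problem nonconvex.

In this paper, the total thrust is charged and the resulting problem is solved globally for a class of six DOF models. The current is constant, the craft is neutrally buoyant, and the inertia and damping have no translation-rotation blocks. For linear drag and a hull with a plane of symmetry, Theorem \ref{thm:main} gives the exact optimal cost when rotation is not charged, and the exact limit as that charge tends to zero. A storage function with three weights supplies the lower bound. The matching motion is a screw about the direction of the current, or a limit of screws, with rest as a special case. Theorem \ref{thm:rest} drops the symmetry and decides exactly when rest minimizes the thrust. Theorems \ref{thm:slender} and \ref{thm:spin} show that both outcomes also occur with quadratic drag and a fixed positive charge on the moment. No earlier exact solution of this problem is known to the author.

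\section{Vehicle Model}

Let $x\in\mathbb{R}^{3}$ be the earth-fixed position relative to the station, and let $R\in SO(3)$ be the attitude. The earth-fixed current is $-Ue$, where $U>0$ and the unit vector $e$ points upstream. Let $v\in\mathbb{R}^{3}$ be the body-fixed velocity relative to the water, and let $\omega\in\mathbb{R}^{3}$ be the body-fixed angular velocity. The Euclidean norm is $|\cdot|$, and $\omega^{\times}$ is the matrix of the map $y\mapsto\omega\times y$.

\begin{assumption}\label{as:model}
The current is constant, the craft is neutrally buoyant, and the inertia and damping have no blocks that couple translation with rotation.
\end{assumption}

Under Assumption \ref{as:model}, the model of \cite{Fossen} used in \cite{Walters} reads
\begin{align}
\dot{x} & =Rv-Ue,\qquad\dot{R}=R\omega^{\times},\label{eq:kin}\\
f & =M\dot{v}+\omega\times Mv+\Delta(v),\label{eq:force}\\
\tau & =I_{b}\dot{\omega}+\omega\times I_{b}\omega+v\times Mv+\Delta_{r}(\omega)+G(R).\label{eq:moment}
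\end{align}
The inputs are the thrust $f\in\mathbb{R}^{3}$ and the moment $\tau\in\mathbb{R}^{3}$. The symmetric positive definite matrices $M$ and $I_{b}$ include added mass and added inertia. The drag $\Delta$, the rotational damping $\Delta_{r}$, and the restoring moment $G$ are continuous, with $\Delta(0)=0$ and $|\Delta_{r}(\omega)|\leq C(|\omega|+|\omega|^{2})$ for some constant $C$.

Define the body-fixed upstream direction $\gamma$, ground velocity $w$, and net force $g$, and the earth-fixed impulse $P$, by
\[
\gamma\triangleq R^{T}e,\quad w\triangleq v-U\gamma,\quad g\triangleq f-\Delta(v),\quad P\triangleq RMv.
\]
Then (\ref{eq:kin}) and (\ref{eq:force}) give
\begin{equation}
\dot{x}=Rw,\qquad\dot{P}=Rg.\label{eq:impulse}
\end{equation}
The next assumption is in force everywhere except Section \ref{sec:nonlinear}.

\begin{assumption}\label{as:linear}
The drag is $\Delta(v)=Dv$, where $D$ is symmetric and positive definite. Its smallest eigenvalue is denoted by $\dmin$.
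\end{assumption}

\section{Problem Formulation}

A \emph{motion} is a curve $(x,R)$ on $[0,\infty)$ with a locally absolutely continuous derivative. Its inputs are given by (\ref{eq:force}) and (\ref{eq:moment}). A motion is \emph{admissible} if $x$ and $\dot{x}$ are bounded. The performance index is
\begin{multline}
J\triangleq\limsup_{T\to\infty}\frac{1}{T}\int_{0}^{T}\Big(q|x|^{2}+k|\dot{x}|^{2}+|f|^{2}\\
+\rho\big(|\tau|^{2}+\ell(R,\omega)\big)\Big)dt,\label{eq:cost}
\end{multline}
where $q,k,\rho\geq0$ and $\ell$ is a Borel attitude cost with $0\leq\ell\leq C(1+|\omega|^{2})$. This is a long-run version of the quadratic index in \cite{Walters}, with scalar translational weights and with the total inputs charged.

Let $J^{*}(\rho)$ be the infimum of $J$ over admissible motions. Prescribing the initial state would not change it, because a fully actuated craft can join any motion in finite time. Let $J_{0}(\rho)$ be the infimum over constant $(x,R)$. Rest is called \emph{optimal} if $J^{*}=J_{0}$. With linear drag, $J_{0}(0)=\dmin^{2}U^{2}$, which is attained by pointing the direction of least drag upstream.

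The optimal cost will be expressed through the constant
\begin{equation}
\Lambda\triangleq\min_{\substack{v\neq0,\ |n|=1\\ n\cdot Mv=0}}\frac{|n\times Dv|^{2}+k(n\cdot v)^{2}}{|n\times v|^{2}}.\label{eq:Lambda}
\end{equation}
Since $v\cdot Mv>0$, the denominator does not vanish. The quotient is unchanged when $v$ is scaled, so the minimum exists by compactness. Taking $Dv=\dmin v$ and $n\perp v,Mv$ shows that $\Lambda\leq\dmin^{2}$.

\section{Storage Function}

The lower bound follows the dissipation inequality method of \cite{Willems,Angeli,Tobasco}. For weights $\lambda,\alpha,\beta\in\mathbb{R}$, let
\begin{equation}
V\triangleq2\lambda U\,e\cdot x+\alpha|P|^{2}+2\beta U\,e\cdot P.\label{eq:storage}
\end{equation}
Define the following quadratic forms in $z=(v,w,g)\in\mathbb{R}^{9}$:
\begin{gather*}
Q_{0}\triangleq|v|^{2}-|w|^{2},\quad Q_{1}\triangleq2g\cdot Mv,\quad Q_{2}\triangleq2g\cdot(v-w),\\
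L\triangleq|Dv+g|^{2}+k|w|^{2}-\lambda Q_{0}-\alpha Q_{1}-\beta Q_{2}.
\end{gather*}
Along a motion, $v-w=U\gamma$, so $Q_{0}=U^{2}+2U\gamma\cdot w$. Using (\ref{eq:impulse}),
\begin{equation}
|f|^{2}+k|\dot{x}|^{2}=\lambda U^{2}+\dot{V}+L.\label{eq:identity}
\end{equation}
Let $\mathcal{F}$ be the set of $(\lambda,\alpha,\beta)$ with $\lambda\geq0$ for which $L$ is positive semidefinite. With
\[
N\triangleq D-\alpha M-\beta I,\qquad S\triangleq D^{2}-\lambda I,
\]
the form expands as
\[
L=v\cdot Sv+2g\cdot Nv+|g|^{2}+2\beta g\cdot w+(\lambda+k)|w|^{2}.
\]
Setting $w=0$ shows that $N^{2}\preceq S$, and hence $\lambda\leq\dmin^{2}$, on $\mathcal{F}$. Setting $v=0$ shows that $\beta^{2}\leq\lambda+k$. Thus $\mathcal{F}$ is compact. It contains the origin, so
\begin{equation}
\lambda^{*}\triangleq\max\{\lambda:(\lambda,\alpha,\beta)\in\mathcal{F}\}\label{eq:sdp}
\end{equation}
is well defined. Since $L$ is affine in the weights, (\ref{eq:sdp}) is a semidefinite program.

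When $\lambda+k>0$, let $\epsilon\triangleq1-\beta^{2}/(\lambda+k)$. Minimizing $L$ over $w$ and taking a Schur complement shows that $L$ is positive semidefinite if and only if
\begin{equation}
\epsilon\geq0,\qquad S\succeq0,\qquad N^{2}\preceq\epsilon S.\label{eq:lmi}
\end{equation}

\begin{lem}\label{lem:lower}
For all $q,k,\rho\geq0$, $J^{*}(\rho)\geq\lambda^{*}U^{2}$.
\end{lem}
\begin{IEEEproof}
Along an admissible motion, $x$ and $P$ are bounded, and so is $V$. Average (\ref{eq:identity}) over $[0,T]$ at a maximizer of (\ref{eq:sdp}), and let $T\to\infty$.
\end{IEEEproof}

\section{Station Keeping Motions}

A \emph{screw} is an admissible motion along which $v$, $\gamma$, and $\omega=\Omega\gamma$ are constant. The craft turns uniformly about the direction of the current. It follows a helix through the water and a circle relative to the ground, and its body-fixed thrust is constant. Rest is the case $\Omega=0$. A screw can save thrust because the side force on the hull may turn the impulse, instead of being opposed by the thrusters.

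Consider any pair $(v,n)$ allowed in (\ref{eq:Lambda}), and let $\Theta$ be its quotient. Scale $v$ so that $|n\times v|=U$, and set
\begin{equation}
w=(n\cdot v)n,\quad\gamma=\frac{v-w}{U},\quad g=-(n\cdot Dv)n.\label{eq:data}
\end{equation}
Then $|\gamma|=1$, $\gamma\cdot v=U$, both $\gamma$ and $Mv$ are orthogonal to $n$, and
\begin{equation}
|Dv+g|^{2}+k|w|^{2}=\Theta U^{2}.\label{eq:datacost}
\end{equation}

\begin{lem}\label{lem:upper}
Let $\rho=0$.
\begin{enumerate}
\item[(a)] If $q=0$, there are screws with cost arbitrarily close to $\Theta U^{2}$. If also $g\neq0$ and $\gamma\times Mv\neq0$, some screw has exactly this cost.
\item[(b)] For every $q\geq0$, there is a sequence of smooth periodic motions with $\sup_{t}|x(t)|\to0$ and $J\to\Theta U^{2}$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Choose $R_{0}\in SO(3)$ with $R_{0}\gamma=e$.

(a) Suppose that $g$ and $\gamma\times Mv$ are nonzero. Both are parallel to $n$, so $g=\Omega\gamma\times Mv$ for some $\Omega\neq0$. Let $R(t)=R_{0}\exp(t\Omega\gamma^{\times})$ and hold $v$ constant. Since $w\perp\gamma$, the velocity $\dot{x}=Rw$ is periodic with mean zero, so the motion is admissible. By (\ref{eq:force}), $f=g+Dv$, and (\ref{eq:datacost}) gives the cost.

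In the remaining cases, choose a nonzero $g'\parallel n$ close to $g$, and a unit vector $\gamma'\perp n$ close to $\gamma$ and not parallel to $Mv$. Put $v'=Uv/(\gamma'\cdot v)$ and $w'=v'-U\gamma'$. Then $w'\perp\gamma'$, and $\gamma'\times Mv'$ is a nonzero multiple of $n$. The same construction gives a screw with cost $|Dv'+g'|^{2}+k|w'|^{2}$, which tends to $\Theta U^{2}$.

(b) The craft alternates quickly between two attitudes. For small $h>0$, choose a smooth $h$-periodic function $\varphi$ with $\varphi(t+h/2)=\pi-\varphi(t)$ that takes the value $0$ or $\pi$ except during a fraction $h$ of each period. The two values are held for equal times, and $\cos\varphi$ has mean zero. With $P_{0}=R_{0}Mv$, define
\begin{align*}
R(t) & =R_{0}\exp(\varphi(t)n^{\times}),\\
P(t) & =P_{0}+b+R_{0}g\int_{0}^{t}\cos\varphi(s)\,ds,\\
\dot{x} & =RM^{-1}R^{T}P-Ue,\qquad x(0)=0,
\end{align*}
where $b\in\mathbb{R}^{3}$ is chosen below. This motion has impulse $P$, and its thrust satisfies $Rf=\dot{P}+RDM^{-1}R^{T}P$.

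Let $H$ be the half turn about $R_{0}n$. It reverses $e$ and $P_{0}$, and it fixes $R_{0}w$ and $R_{0}g$. When $\varphi=\pi$, $R=HR_{0}$. Hence $RM^{-1}R^{T}P_{0}-Ue$ equals $R_{0}w$ when $\varphi=0$, and $-R_{0}w$ when $\varphi=\pi$. For $b=0$, the mean of $\dot{x}$ is therefore $O(h)$. The mean of $RM^{-1}R^{T}$ is at least $I/\Vert M\Vert$, so some $b=O(h)$ makes the mean of $\dot{x}$ zero. Then $x$ is periodic and $|x|=O(h)$.

Up to $O(h)$, $Rf$ equals $R_{0}(g+Dv)$ when $\varphi=0$, and $-HR_{0}(g+Dv)$ when $\varphi=\pi$. During the turns, $f$ and $\dot{x}$ are bounded uniformly in $h$. By (\ref{eq:datacost}), $J=\Theta U^{2}+O(h)$.
\end{IEEEproof}

The following test produces pairs with a small quotient.

\begin{lem}\label{lem:test}
Let $k=0$ and $0\leq s<\dmin$. If $Mv\cdot(D-sI)v\leq0$ for some $v\neq0$, then $\Lambda\leq s^{2}$.
\end{lem}
\begin{IEEEproof}
This quadratic form is positive at each eigenvector of $D$, so it vanishes at some unit vector $v$. Let $n$ be the unit vector along $(D-sI)v$. Then $n\cdot Mv=0$ and $n\times Dv=s\,n\times v$.
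\end{IEEEproof}

\section{Optimality Analysis}

\subsection{Exact Optimal Cost}

Lemmas \ref{lem:lower} and \ref{lem:upper} show that, for all $M$ and $D$,
\begin{equation}
\lambda^{*}U^{2}\leq J^{*}(0)\leq\Lambda U^{2}.\label{eq:sandwich}
\end{equation}
Semidefinite relaxations with several quadratic constraints can have a gap \cite{Polik}. Here a symmetry of the hull closes it.

\begin{assumption}\label{as:sym}
Either (i) $M$ and $D$ commute, or (ii) $M$ and $D$ have a common eigenvector and $k=0$.
\end{assumption}

The normal to a plane of symmetry, such as the port-starboard plane, is a common eigenvector. Two perpendicular planes of symmetry give case (i).

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:model}--\ref{as:sym} hold. Then $\lambda^{*}=\Lambda$, and for every $q\geq0$,
\[
J^{*}(0)=\lim_{\rho\downarrow0}J^{*}(\rho)=\Lambda U^{2}.
\]
When $\rho=0$, this cost is approached by periodic motions that stay arbitrarily close to the station. When $q=\rho=0$, it is also the infimum over screws, and a screw attains it if $M$ and $D$ commute.
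\end{thm}
\begin{IEEEproof}
The main task is to show that $\Lambda\leq\lambda^{*}$. Let $(\lambda,\alpha,\beta)$ maximize (\ref{eq:sdp}).

\emph{Step 1: extreme cases.} If $\lambda=\dmin^{2}$, the claim follows from $\Lambda\leq\dmin^{2}$. Next, note that
\begin{equation}
MD+DM\succ0\quad\Longrightarrow\quad\lambda^{*}>0.\label{eq:positive}
\end{equation}
Indeed, for $\beta=0$,
\[
N^{2}=D^{2}-\alpha(MD+DM)+\alpha^{2}M^{2},
\]
which is strictly less than $D^{2}$ for small $\alpha>0$. Then (\ref{eq:lmi}) holds for small $\lambda>0$. So if $\lambda^{*}=k=0$, then $MD+DM$ is not positive definite, and Lemma \ref{lem:test} with $s=0$ gives $\Lambda=0$.

In Steps 2--5, assume that $\lambda<\dmin^{2}$ and $\lambda+k>0$.

\emph{Step 2: the kernel of $L$.} Now $S\succ0$, and completing the squares gives
\begin{multline*}
L=(\lambda+k)\Big|w+\frac{\beta g}{\lambda+k}\Big|^{2}+\big|S^{1/2}(v+S^{-1}Ng)\big|^{2}\\
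+g\cdot(\epsilon I-NS^{-1}N)g.
\end{multline*}
The last matrix is positive semidefinite because $L$ is. Let $E\subseteq\mathbb{R}^{3}$ be its kernel. The kernel of $L$ consists of the vectors
\begin{equation}
z(g)\triangleq\Big(-S^{-1}Ng,\ -\frac{\beta g}{\lambda+k},\ g\Big),\qquad g\in E.\label{eq:kernel}
\end{equation}

\emph{Step 3: the optimality condition.} Write $Q=(Q_{0},Q_{1},Q_{2})$, and let $K$ be the convex hull of the compact set
\[
\{Q(z(g)):g\in E,\ |g|=1\}.
\]
Suppose that $K$ misses the ray $\{(t,0,0):t\geq0\}$. Strict separation then gives $a=(a_{0},a_{1},a_{2})$ with $a_{0}\geq0$ and $a\cdot y<0$ for all $y\in K$. By compactness, $a_{0}$ can be increased slightly so that $a_{0}>0$. If $K$ is empty, take $a=(1,0,0)$.

The form $-a\cdot Q$ is positive definite on the kernel of the semidefinite form $L$. Hence $L-t\,a\cdot Q$ is positive definite for small $t>0$. This means that $(\lambda,\alpha,\beta)+ta\in\mathcal{F}$, contrary to the maximality of $\lambda$.

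It follows that there are finitely many unit vectors $g^{l}\in E$, and weights $\theta_{l}\geq0$ with sum one, such that
\begin{equation}
\sum_{l}\theta_{l}Q_{1}(z(g^{l}))=\sum_{l}\theta_{l}Q_{2}(z(g^{l}))=0.\label{eq:mixture}
\end{equation}

\emph{Step 4: reduction to one vector.} By Assumption \ref{as:sym}, $\mathbb{R}^{3}$ is an orthogonal sum of subspaces that are invariant under both $M$ and $D$. If the matrices commute, take three lines. Otherwise $k=0$, and take a line and a plane $\Pi$ on which $M$ and $D$ do not commute. The space $E$ is the sum of its intersections with these subspaces. By (\ref{eq:kernel}), the forms $g\mapsto Q_{i}(z(g))$ have no cross terms between different subspaces.

Each intersection has dimension at most one. Otherwise $\Pi\subseteq E$, and $NS^{-1}N=\epsilon I$ on $\Pi$. Restrict all matrices to $\Pi$. If $\epsilon=0$, then $N=0$, so $M$ and $D$ commute, a contradiction. If $\epsilon>0$, then $N$ is invertible and $N^{2}=\epsilon S$. Thus $N$ commutes with $D^{2}$, and so with its positive square root $D$. Since $M$ does not commute with $D$, this forces $\alpha=0$. Because $k=0$, the equation $N^{2}=\epsilon S$ becomes
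\[
(D-\beta I)^{2}=(1-\beta^{2}/\lambda)(D^{2}-\lambda I),
\]
which simplifies to $(\beta D-\lambda I)^{2}=0$. As $\lambda>0$, $D$ is a multiple of the identity on $\Pi$, again a contradiction.

Hence $E$ has an orthonormal basis $\{u_{j}\}$ in which all the forms $Q_{i}(z(\cdot))$ are diagonal. As in the hidden convexity argument of \cite{BenTal}, put
\[
g=\sum_{j}\Big(\sum_{l}\theta_{l}(u_{j}\cdot g^{l})^{2}\Big)^{1/2}u_{j}.
\]
This is a unit vector in $E$, and (\ref{eq:mixture}) gives $Q_{1}(z(g))=Q_{2}(z(g))=0$.

\emph{Step 5: a minimizing pair.} Write $z(g)=(v,w,g)$ and set $n=g$. The equation $Q_{1}=0$ says that $n\cdot Mv=0$. By (\ref{eq:kernel}), $w\parallel n$, so $Q_{2}=0$ says that $w=(n\cdot v)n$. Therefore $Q_{0}=|n\times v|^{2}$, and $L=0$ reads
\[
|Dv+n|^{2}+k(n\cdot v)^{2}=\lambda|n\times v|^{2}.
\]
This excludes $v=0$. Since $|n\times Dv|\leq|Dv+n|$, it follows that $\Lambda\leq\lambda$.

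\emph{Step 6: the remaining claims.} By (\ref{eq:sandwich}), $J^{*}(0)=\lambda^{*}U^{2}=\Lambda U^{2}$, and Lemma \ref{lem:upper} supplies the approximating motions. Along each smooth periodic motion, $\tau$ and $\ell$ are bounded, so its cost is continuous in $\rho$. Together with $J^{*}(\rho)\geq J^{*}(0)$, this proves the limit.

Finally, let $M$ and $D$ commute. If $\Lambda=\dmin^{2}$, rest attains the cost. Otherwise, apply (\ref{eq:data}) to a minimizing pair, for which $|Dv+g|<\dmin U$. Since $|Dv|\geq\dmin|v|\geq\dmin U$, the vector $g$ is nonzero. If $Mv=\kappa\gamma$ for a scalar $\kappa$, then $\kappa U=v\cdot Mv>0$, and $MD\succeq\dmin M$ gives
\[
|Dv+g|\geq\gamma\cdot Dv=\frac{v\cdot MDv}{\kappa}\geq\dmin U,
\]
which is false. So $\gamma\times Mv\neq0$, and Lemma \ref{lem:upper}(a) gives an optimal screw.
\end{IEEEproof}

\begin{cor}
Let Assumptions \ref{as:model}--\ref{as:sym} hold with $k=0$. If the thrust is limited by $|f|\leq\bar{f}$, where $\bar{f}>0$, and the moment is unconstrained, the supremum of the current speeds that allow an admissible motion is $\bar{f}/\sqrt{\Lambda}$, interpreted as infinity if $\Lambda=0$.
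\end{cor}
\begin{IEEEproof}
Take $q=\rho=0$. Theorem \ref{thm:main} requires $\Lambda U^{2}\leq\bar{f}^{2}$. If the inequality is strict, a nearly optimal screw respects the limit, because $|f|$ is constant along it.
\end{IEEEproof}

A static force balance gives the limit $\bar{f}/\dmin$. When $\Lambda<\dmin^{2}$, the craft can therefore keep station in a current faster than its top speed in steady translation.

\begin{rem}
The growth of the value function basis from three to six DOF is noted in \cite{Walters}. In the setting of Theorem \ref{thm:main}, the three basis functions in (\ref{eq:storage}) determine the optimal average cost with no approximation error. The function $V$ satisfies an HJB inequality; it is not claimed to be the value function.
\end{rem}

\begin{rem}
The index (\ref{eq:cost}) measures actuator effort, not work done on the water. Rest minimizes the mean of the dissipated power $v\cdot Dv$. A motion that saves thrust draws work from the control moment, which is why the size of $\rho$ matters.
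\end{rem}

\subsection{Optimality of Rest}

Parts (a) and (b) of the next theorem require no symmetry.

\begin{thm}\label{thm:rest}
Let Assumptions \ref{as:model} and \ref{as:linear} hold, with $k=\rho=0$ and any $q\geq0$.
\begin{enumerate}
\item[(a)] $J^{*}=0$ if and only if $MD+DM$ is not positive definite.
\item[(b)] Rest is optimal if and only if (\ref{eq:lmi}) has a solution with $\lambda=\dmin^{2}$. This requires $\ker(D-\dmin I)$ to be invariant under $M$. In particular, rest is not optimal on an open dense set of pairs $(M,D)$.
\item[(c)] Let $M=m_{1}\diag(1,\mu_{2},\mu_{3})$ and $D=d_{1}\diag(1,\delta_{2},\delta_{3})$, with $\delta_{2},\delta_{3}>1$. Rest is optimal if and only if the intervals
\begin{equation}
\left[\frac{|\sqrt{\delta_{i}+1}-\sqrt{2\mu_{i}}|}{\sqrt{\delta_{i}-1}},\ \frac{\sqrt{\delta_{i}+1}+\sqrt{2\mu_{i}}}{\sqrt{\delta_{i}-1}}\right]\label{eq:intervals}
\end{equation}
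for $i=2$ and $i=3$ intersect.
\item[(d)] If $M$ and $D$ commute and $\mu$ is the condition number of $M$, then $J^{*}/J_{0}\geq4\mu/(1+\mu)^{2}$. This constant is the best possible for every $\mu\geq1$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
(a) Combine (\ref{eq:sandwich}), (\ref{eq:positive}), and Lemma \ref{lem:test} with $s=0$. None of these uses Assumption \ref{as:sym}.

(b) Sufficiency follows from Lemma \ref{lem:lower}. Conversely, if rest is optimal, then $\Lambda=\dmin^{2}$ by (\ref{eq:sandwich}). Let $D_{0}=D-\dmin I$. Letting $s\uparrow\dmin$ in Lemma \ref{lem:test} shows that $MD_{0}+D_{0}M\succeq0$. The quadratic form of this matrix vanishes at each $u\in\ker D_{0}$, so the matrix annihilates $u$. That is, $D_{0}Mu=0$. Hence $\ker D_{0}$ is invariant under $M$ and contains a common eigenvector. Theorem \ref{thm:main} now applies and gives $\lambda^{*}=\dmin^{2}$. The pairs for which $\dmin$ is simple and its eigenvector is not an eigenvector of $M$ form an open dense set.

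(c) By rescaling the weights, take $m_{1}=d_{1}=\lambda=1$. Then (\ref{eq:lmi}) requires $|\beta|\leq1$, and its first diagonal entry forces $\alpha=1-\beta$. The value $\beta=1$ would force $D=I$. So write $\beta=(y^{2}-1)/(y^{2}+1)$ with $y\geq0$. The other two entries become
\[
\big|y^{2}(\delta_{i}-1)+(\delta_{i}+1)-2\mu_{i}\big|\leq2y\sqrt{\delta_{i}^{2}-1}.
\]
This says that $y\sqrt{\delta_{i}-1}$, $\sqrt{\delta_{i}+1}$, and $\sqrt{2\mu_{i}}$ are the sides of a possibly degenerate triangle. Equivalently, $y$ lies in (\ref{eq:intervals}).

(d) Let $m_{i}$ and $d_{i}$ be the eigenvalues in a common eigenbasis. Take $\beta=0$ and $\alpha=2\dmin/(m_{\min}+m_{\max})$. Then
\[
d_{i}^{2}-(d_{i}-\alpha m_{i})^{2}\geq\dmin^{2}-(\dmin-\alpha m_{i})^{2}\geq\frac{4\mu\dmin^{2}}{(1+\mu)^{2}},
\]
so (\ref{eq:lmi}) holds with $\lambda$ equal to the last expression.

For sharpness, take $M=\diag(1,\mu,1)$, $D=\diag(1,1,j^{3})$, and $v=(\sqrt{\mu},1,j^{-2})$, and let $j\to\infty$. Let $n$ be the unit vector along the component of $Dv$ orthogonal to $Mv$. Then $n\to(0,0,1)$ and $|n\times v|^{2}\to1+\mu$, while
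\[
|n\times Dv|^{2}=\frac{(Mv\cdot Dv)^{2}}{|Mv|^{2}}\to\frac{4\mu}{1+\mu}.
\]
The quotient in (\ref{eq:Lambda}) therefore tends to $4\mu/(1+\mu)^{2}$.
\end{IEEEproof}

Whenever Theorem \ref{thm:rest} shows that rest is not optimal, its proof gives $\Lambda<\dmin^{2}$. By Lemma \ref{lem:upper}(b), a smooth periodic motion then remains cheaper than rest for all sufficiently small positive $k$ and $\rho$. For diagonal $M$ and $D$, the improvement cannot be seen in the horizontal plane alone.

\begin{cor}\label{cor:planar}
Let Assumptions \ref{as:model} and \ref{as:linear} hold with $M$ diagonal and $D=\diag(d_{1},d_{2},d_{3})$. Restrict the craft to surge, sway, and yaw in a horizontal current. Then $J\geq\min\{d_{1},d_{2}\}^{2}U^{2}$ for all admissible motions and all $q,k,\rho\geq0$. Rest with the axis of lesser drag pointing upstream attains the bound if $\rho=0$, or if $G$ and $\ell$ vanish there.
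\end{cor}
\begin{IEEEproof}
It suffices to prove the bound for $k=0$. The third components of $v$, $w$, and $g$ vanish, so only the first two diagonal entries of (\ref{eq:lmi}) are needed. Label the axes so that $d_{1}\leq d_{2}$. If $d_{1}<d_{2}$, the proof of Theorem \ref{thm:rest}(c) leaves a single nonempty interval. If $d_{1}=d_{2}$, take $(\lambda,\alpha,\beta)=(d_{1}^{2},0,d_{1})$. At the stated equilibrium, $|f|=d_{1}U$ and $v\times Mv=0$.
\end{IEEEproof}

\section{Quadratic Drag and a Charged Moment}\label{sec:nonlinear}

Assumption \ref{as:linear} is now dropped, and $\rho$ may be positive. The first result treats a slender body with linear drag, lift, and cross-flow drag. Write $v=(u,v_{\perp})$ with $v_{\perp}\in\mathbb{R}^{2}$, and let
\begin{equation}
\begin{gathered}
M=m_{1}\diag(1,\mu,\mu),\\
\Delta(v)=\big((d_{1}+c_{1}|u|)u,\ (d_{2}+c_{L}|u|+c_{2}|v_{\perp}|)v_{\perp}\big),
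\end{gathered}\label{eq:slender}
\end{equation}
with nonnegative drag coefficients.

\begin{thm}\label{thm:slender}
Let Assumption \ref{as:model} and (\ref{eq:slender}) hold, with
\[
d_{2}\geq\Big(\frac{\mu}{2}+\frac{1}{2\mu}\Big)d_{1},\quad c_{L}\geq\Big(\frac{\mu}{2}+\frac{1}{\mu}\Big)c_{1},\quad c_{2}\geq c_{1}.
\]
Suppose that $G(R)=0$ and $\ell(R,0)=0$ at some attitude whose surge axis points upstream. Then rest on the station at that attitude is optimal for all $q,k,\rho\geq0$, and $J^{*}=(d_{1}U+c_{1}U^{2})^{2}$.
\end{thm}
\begin{IEEEproof}
Let $\psi(s)=d_{1}s+c_{1}s^{2}$, $r=|v_{\perp}|$, and $p=(u^{2}+\mu^{2}r^{2})^{1/2}$. The arithmetic-geometric mean inequality and $p\leq|u|+\mu r$ give
\begin{align*}
p|v| & \leq u^{2}+\tfrac{1}{2}(1+\mu^{2})r^{2},\\
p|v|^{2} & \leq|u|^{3}+(1+\tfrac{1}{2}\mu^{2})|u|r^{2}+\mu r^{3}.
\end{align*}
With the hypotheses, these imply $Mv\cdot\Delta(v)\geq|Mv|\psi(|v|)$. By (\ref{eq:impulse}), almost everywhere,
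\[
\tfrac{d}{dt}|P|\leq|f|-\psi(|v|).
\]
Along an admissible motion, $P$ is bounded. Also $|v|\geq U+e\cdot\dot{x}$, so the time average of $|v|$ has lower limit at least $U$. Since $\psi$ is convex and nondecreasing, Jensen's inequality shows that the time average of $|f|$ has lower limit at least $\psi(U)$. A second application gives $J\geq\psi(U)^{2}$. At the stated equilibrium, $|f|=\psi(U)$ and $\tau=0$.
\end{IEEEproof}

For $1\leq\mu\leq2$, the coefficient conditions hold whenever $d_{2}\geq1.25d_{1}$, $c_{L}\geq1.5c_{1}$, and $c_{2}\geq c_{1}$. The conclusion can be reversed for the widely used diagonal model \cite{Fossen},
\begin{equation}
M=\diag(m_{1},m_{2},m_{3}),\quad\Delta_{i}(v)=(d_{i}+c_{i}|v_{i}|)v_{i},\label{eq:diagonal}
\end{equation}
where $d_{i}\geq0$ and $c_{i}>0$.

\begin{thm}\label{thm:spin}
Let Assumption \ref{as:model} and (\ref{eq:diagonal}) hold, with distinct $m_{1},m_{2},m_{3}$ and
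\begin{equation}
0<\rho<c_{\min}^{2}/(m_{\max}-m_{\min})^{2}.\label{eq:rho}
\end{equation}
For any fixed $q$, $k$, $\ell$, and $G$, there are $\vartheta<1$ and $U_{0}$ such that, for every $U\geq U_{0}$, some screw with $x\equiv0$ has $J\leq\vartheta J_{0}(\rho)$.
\end{thm}
\begin{IEEEproof}
Let $F(\gamma)$ have components $c_{i}|\gamma_{i}|\gamma_{i}$. At rest, $f=U^{2}F(\gamma)+O(U)$ and $\tau=U^{2}\gamma\times M\gamma+O(1)$, uniformly in the attitude. Hence $J_{0}=U^{4}\min\Phi+O(U^{3})$, where
\[
\Phi(\gamma)\triangleq|F(\gamma)|^{2}+\rho|\gamma\times M\gamma|^{2}>0
\]
on the unit sphere. With $y_{i}=\gamma_{i}^{2}$ and $\bar{m}=\sum m_{i}y_{i}$,
\[
\Phi=\sum c_{i}^{2}y_{i}^{2}+\rho\Big(\sum m_{i}^{2}y_{i}-\bar{m}^{2}\Big).
\]
At a minimizer on the simplex, the first order conditions give a constant $\kappa$ such that
\[
2c_{i}^{2}y_{i}+\rho(m_{i}-\bar{m})^{2}\geq\kappa,
\]
with equality when $y_{i}>0$. If some $y_{i}=0$, then some $y_{j}\geq1/2$, so $\rho(m_{i}-\bar{m})^{2}\geq\kappa\geq c_{\min}^{2}$. This contradicts (\ref{eq:rho}). Thus every $y_{i}$ is positive.

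Take $\gamma_{i}=\sqrt{y_{i}}$ and $a_{i}=c_{i}\gamma_{i}$. The three distinct points $(m_{i},a_{i})$ lie on the ellipse $2a^{2}+\rho(m-\bar{m})^{2}=\kappa$, so they are not collinear. Therefore
\[
\chi\triangleq F(\gamma)\cdot(\gamma\times M\gamma)=\gamma_{1}\gamma_{2}\gamma_{3}\det\begin{bmatrix}a_{1} & 1 & m_{1}\\ a_{2} & 1 & m_{2}\\ a_{3} & 1 & m_{3}\end{bmatrix}\neq0.
\]
Now hold $x=0$ and spin with $\omega=sU\gamma$, where $|s|\leq1$. Then $v=U\gamma$, and (\ref{eq:force}) and (\ref{eq:moment}) give
\begin{align*}
f & =U^{2}\big(F(\gamma)+s\gamma\times M\gamma\big)+O(U),\\
|\tau| & \leq U^{2}\big(|\gamma\times M\gamma|+C_{1}s^{2}\big)+O(U).
\end{align*}
Since $\ell=O(U^{2})$,
\[
J\leq U^{4}\big(\min\Phi+2s\chi+C_{2}s^{2}\big)+O(U^{3}),
\]
where $C_{1}$ and $C_{2}$ do not depend on $s$ or $U$. Fix a small $s$ with $2s\chi+C_{2}s^{2}<0$, and let $U\to\infty$.
\end{IEEEproof}

In the setting of Theorem \ref{thm:spin}, settling at an equilibrium costs a fixed fraction more than necessary in strong currents, however the equilibrium is chosen. The theorem does not assert that this fraction is large.

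\section{Examples}

Two examples with linear drag and $q=k=\rho=0$ illustrate the results. Their parameters are chosen for exact arithmetic and do not describe particular vehicles.

First, let $M=\diag(5,125,8)$ and $D=\diag(25,25,52)$. Rest requires a thrust of $25U$. By Corollary \ref{cor:planar}, no motion in surge, sway, and yaw does better. The weights $(\lambda,\alpha,\beta)=(400,1/5,12)$ give $\epsilon=16/25$ and
\[
N=\diag(12,-12,38.4),\qquad S=\diag(225,225,2304).
\]
Thus $N^{2}=\epsilon S$, and $J^{*}\geq400U^{2}$. The pair
\[
v=(8\sqrt{15},\,8,\,5\sqrt{5}),\qquad n=\tfrac{1}{6}(-\sqrt{15},\,1,\,-2\sqrt{5})
\]
has $n\cdot Mv=0$, $|n\times v|^{2}=420$, and $|n\times Dv|^{2}=168000$, so its quotient is $400$. The associated screw is globally optimal. Its thrust is $20U$, and its cost is $36\%$ below that of the best equilibrium.

Second, let
\[
M=\diag(1,2,4),\qquad D=\begin{bmatrix}5 & 0 & 4\\ 0 & 5 & 0\\ 4 & 0 & 5\end{bmatrix}.
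\]
These matrices have port-starboard symmetry, but their principal axes differ by $45^{\circ}$. For $v=(2,0,-1)$, $Mv\cdot Dv=0$. By Theorem \ref{thm:rest}(a), the craft can keep station in a current of any speed with arbitrarily small thrust, the work being supplied by the moment. Rest requires a thrust of at least $U$.

\section{Conclusion}

The least long-run thrust for station keeping in a constant current has been determined for an uncoupled, neutrally buoyant six DOF craft with linear drag, a plane of symmetry, and an uncharged control moment. It is given by (\ref{eq:Lambda}), certified by a storage function with three weights, and attained or approached by screw motions. Without symmetry, a small matrix inequality decides whether rest is optimal. With quadratic drag and a charged moment, rest is optimal for a class of slender hulls, and it is suboptimal in strong currents for a class of diagonal models.

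The exact cost has not been determined in general for a fixed positive moment weight, for nonlinear drag, or for hulls without symmetry. Translation-rotation blocks, time-varying currents, and online identification of $M$ and $D$ are not treated.

\begin{thebibliography}{99}
\bibitem{Sorensen} A. J. S{\o}rensen, ``A survey of dynamic positioning control systems,'' \emph{Annu. Rev. Control}, vol. 35, 2011.
\bibitem{Pinkster} J. A. Pinkster and U. Nienhuis, ``Dynamic positioning of large tankers at sea,'' in \emph{Proc. Offshore Technol. Conf.}, 1986.
\bibitem{FossenStrand} T. I. Fossen and J. P. Strand, ``Nonlinear passive weather optimal positioning control (WOPC) system for ships and rigs: Experimental results,'' \emph{Automatica}, vol. 37, 2001.
\bibitem{Walters} P. Walters, R. Kamalapurkar, F. Voight, E. M. Schwartz, and W. E. Dixon, ``Online approximate optimal station keeping of a marine craft in the presence of a current,'' arXiv:1710.10511, 2017.
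\bibitem{Gilbert} E. G. Gilbert, ``Vehicle cruise: Improved fuel economy by periodic control,'' \emph{Automatica}, vol. 12, 1976.
\bibitem{Speyer} J. L. Speyer, ``Nonoptimality of the steady-state cruise for aircraft,'' \emph{AIAA J.}, vol. 14, 1976.
\bibitem{Mueller} M. W. Mueller and R. D'Andrea, ``Relaxed hover solutions for multicopters: Application to algorithmic redundancy and novel vehicles,'' \emph{Int. J. Robot. Res.}, vol. 35, 2016.
\bibitem{Bittanti} S. Bittanti, G. Fronza, and G. Guardabassi, ``Periodic control: A frequency domain approach,'' \emph{IEEE Trans. Autom. Control}, vol. 18, 1973.
\bibitem{Willems} J. C. Willems, ``Dissipative dynamical systems, Part I: General theory,'' \emph{Arch. Ration. Mech. Anal.}, vol. 45, 1972.
\bibitem{Angeli} D. Angeli, R. Amrit, and J. B. Rawlings, ``On average performance and stability of economic model predictive control,'' \emph{IEEE Trans. Autom. Control}, vol. 57, 2012.
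\bibitem{Tobasco} I. Tobasco, D. Goluskin, and C. R. Doering, ``Optimal bounds and extremal trajectories for time averages in nonlinear dynamical systems,'' \emph{Phys. Lett. A}, vol. 382, 2018.
\bibitem{Chyba} M. Chyba, N. E. Leonard, and E. D. Sontag, ``Singular trajectories in multi-input time-optimal problems: Application to controlled mechanical systems,'' arXiv:math/0205017, 2002.
\bibitem{Franchi} A. Franchi and B. Bazzana, ``Emergent underactuation in fully actuated multirotors by minimizing a homogeneous allocation cost,'' arXiv:2610.04726, 2026.
\bibitem{Welker} T. Welker and P. Pietzonka, ``Accuracy comes at a cost: Optimal localisation against a flow,'' arXiv:2602.13173, 2026.
\bibitem{Fossen} T. I. Fossen, \emph{Handbook of Marine Craft Hydrodynamics and Motion Control}. Wiley, 2011.
\bibitem{Polik} I. P\'olik and T. Terlaky, ``A survey of the S-lemma,'' \emph{SIAM Rev.}, vol. 49, 2007.
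\bibitem{BenTal} A. Ben-Tal and M. Teboulle, ``Hidden convexity in some nonconvex quadratically constrained quadratic programming,'' \emph{Math. Program.}, vol. 72, 1996.
\end{thebibliography}

\end{document}
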